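# How Far a Multiobjective Descent Method Can Be Steered with Separately Computed Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wilppu, Karmitsa and Mäkelä suggested steering their multiple subgradient descent bundle method by scaling the directions that it computes for the individual objectives. We determine how far this is possible for $m\ge2$ smooth, strongly convex objectives on $\mathbb R^n$, each with condition number at most $\kappa$. A step may be any nonnegative combination of exact proximal directions, each involving at most $k$ objectives, provided that no objective value increases.

If $k\ge\min\{m-1,n\}$, the iterates can be steered to every Pareto optimal point that is better than the starting point in all objectives. Otherwise, the worst-case share of the desired improvement that can be secured in all objectives is $\Theta(1/\sqrt\kappa)$. Thus individual directions suffice for two objectives, but not for three objectives in the plane. If the objectives may not increase anywhere along a step, the worst-case share is exactly $1/(1+\sqrt\kappa)$ for every $k$. Finally, with gradient directions, fixed scalings and $m\ge3$, the original line search secures in the worst case exactly the fraction $1/(1+\sqrt\kappa)^2$ of the best scaled improvement.

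**Keywords:** Descent methods, Interactive methods, Lower bounds, Multiobjective optimization, Proximal methods

## 1 Introduction

A problem with conflicting objectives has many Pareto optimal solutions, and a decision maker is seldom indifferent between them. Convergence to some optimal solution is therefore only a first requirement for a method. In an interactive setting one also wants to choose which solution is approached [9].

Descent methods improve all the objectives at each iteration. In the smooth case a suitable direction is given by the minimum norm element of the convex hull of the gradients [3, 4]. For nonsmooth convex problems, Wilppu, Karmitsa and Mäkelä [15] (see also [11]) proposed the multiple subgradient descent bundle method (MSGDB). It approximately solves a proximal subproblem for each objective, takes the minimum norm convex combination of the resulting directions, and moves until some objective stops decreasing. They compare it with the multiobjective proximal bundle method (MPB) [10], whose single subproblem contains all the objectives. At the end of their report they suggest that the individual directions of MSGDB could be scaled to express preferences. Joki and Montonen [5] have since developed a related method in which the decision maker may call on an individual direction.

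The corresponding question for planning and exchange processes is classical in economics. There, under suitable assumptions, every optimum that all agents prefer to the initial state can be reached, a property known as neutrality or accessibility [1, 2, 12]. In optimization, a preferred solution can be obtained by scalarizing around a reference point [14], or by letting some objectives increase temporarily [8]. Priorities can also be built into the direction finding problem [13]. We are not aware of earlier bounds on how much of a desired improvement a descent method with separately computed directions can deliver.

In this paper we give such bounds. We let each proximal subproblem contain at most $k$ of the $m$ objectives and assume that it is solved exactly. The case $k=1$ corresponds to MSGDB and the case $k=m$ to MPB. The decision maker knows the problem and chooses the proximal weights, scalings and stepsizes at every iteration. The target is a Pareto optimal point that is better than the starting point in every objective, so the descent requirement by itself does not exclude it.

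For smooth, strongly convex objectives with condition number at most $\kappa$ there is a sharp transition (Theorem 4.4). Subproblems that omit one objective permit complete steering. Subproblems that omit two or more secure, in dimension $n>k$, a worst-case share between $1/(1+\sqrt\kappa)$ and $12/\sqrt\kappa$. Up to a constant, they are then no better than scaled gradients. We also find the exact cost of the line search of [15] (Theorems 4.5 and 4.6).

Section 2 contains the definitions and the known results that we use. In Section 3 we describe two steering methods and prove their guarantees. The matching examples are constructed in Section 4, and Section 5 concludes.

## 2 Preliminaries

We consider the problem

$$\min\ \{f_1(x),\dots,f_m(x)\}\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where $m\ge2$. Unless otherwise stated, the objectives are convex and differentiable. A point $y$ is *Pareto optimal* if $f_i(x)\le f_i(y)$ for all $i$ implies $f_i(x)=f_i(y)$ for all $i$. The starting point is denoted by $x_1$, and

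$$S=\{x\mid f_i(x)\le f_i(x_1)\text{ for all }i\}.$$

We write $\Lambda$ for the unit simplex of $\mathbb R^m$, and put $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

For $\kappa\ge1$, the class $\mathcal F_\kappa$ consists of the differentiable functions $f$ for which there is $\mu>0$ such that

$$\frac\mu2\|z-x\|^2\le f(z)-f(x)-\nabla f(x)^T(z-x)\le\frac{\kappa\mu}2\|z-x\|^2\quad\text{for all }x,z. \tag{2}$$

The gradient of such a function is $\kappa\mu$-Lipschitz continuous. The constant $\mu$ may depend on $f$, so the class is closed under multiplication by positive numbers.

If $P$ is the projection of $x$ onto a nonempty closed convex set $C$, then every $z\in C$ satisfies

$$(z-x)^T(P-x)\ge\|P-x\|^2\quad\text{and}\quad\|z-P\|^2\le\|z-x\|^2-\|P-x\|^2. \tag{3}$$

For $x=0$ this is the usual property of the minimum norm element. We also need the following two results.

**Theorem 2.1.** [9] *If $y$ is Pareto optimal, then $\sum_i\lambda_i\nabla f_i(y)=0$ for some $\lambda\in\Lambda$.*

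**Theorem 2.2.** [6] *Let $A_1,\dots,A_m$ be closed subsets of $\Lambda$. If every $\lambda\in\Lambda$ belongs to $A_j$ for some $j$ with $\lambda_j>0$, then the sets have a common point.*

Next we specify the directions available to the decision maker.

**Definition 2.3.** Let $1\le k\le m$. A *proximal direction of order $k$* at $x$ is a vector

$$d=\operatorname*{argmin}_{e\in\mathbb R^n}\Big\{\sum_{i=1}^mt_if_i(x+e)+\frac12\|e\|^2\Big\},$$

where all $t_i\ge0$ and at most $k$ of them are positive. The closed convex cone generated by these directions is denoted by $D_k(x)$.

Equivalently, $d$ satisfies

$$d=-\sum_{i=1}^mt_i\nabla f_i(x+d). \tag{4}$$

For $k=1$ this is the subproblem (4) of [15] with weight $u_i=1/t_i$ and with the objective in place of its cutting plane model. The exact subproblem of MPB, applied to any $k$ scaled objectives, also yields a direction satisfying (4).

**Lemma 2.4.** *The following statements hold for every $x$.*

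1. *$-\nabla f_i(x)\in D_1(x)$ for all $i$.*
2. *If $|I|\le k$ and $P$ is the projection of $x$ onto a nonempty set $C=\{z\mid f_i(z)\le c_i,\ i\in I\}$, then $P-x\in D_k(x)$.*
3. *If $k\ge n$, then $D_k(x)=D_m(x)$.*

*Proof.* For the first statement, use (4) with a single positive multiplier $t_i$, divide by $t_i$ and let $t_i\downarrow0$.

For the second, raise the levels to $c_i+\eta$ with $\eta>0$. Slater's condition then holds, so the corresponding projection $P_\eta$ gives a solution $P_\eta-x$ of (4). Since $\|P_\eta-x\|\le\|P-x\|$ and all accumulation points as $\eta\downarrow0$ lie in $C$, we have $P_\eta\to P$.

The third statement follows from Carathéodory's theorem, by which the sum in (4) can be rewritten with at most $n$ positive multipliers. □

**Definition 2.5.** A finite or infinite sequence $x_1,x_2,\dots$ is a *descent sequence of order $k$* if

$$x_{l+1}-x_l\in D_k(x_l)\quad\text{and}\quad f_i(x_{l+1})\le f_i(x_l)\quad\text{for all }i,l.$$

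It has *monotone steps* if every $f_i$ is nonincreasing along each segment from $x_l$ to $x_{l+1}$.

A *target* is a Pareto optimal point $y$ with $f_i(y)<f_i(x_1)$ for all $i$. The *share* of a point $x\in S$ is

$$\gamma(x)=\min_i\frac{f_i(x_1)-f_i(x)}{f_i(x_1)-f_i(y)}\in[0,1].$$

For a given problem, starting point and target, take the supremum of $\gamma$ over all points of all descent sequences of order $k$. The *steering ratio* $\rho_k(m,n,\kappa)$ is the infimum of this number over all problems (1) with objectives in $\mathcal F_\kappa$, all starting points and all targets. Allowing only monotone steps gives the ratio $\rho_k^{\rm mon}(m,n,\kappa)$.

The line search of [15] produces monotone steps. To bound either ratio from above, it is enough to use any point $y$ with $f_i(y)<f_i(x_1)$ for all $i$. Indeed, minimizing $\sum_if_i$ over the compact set $\{z\mid f_i(z)\le f_i(y)\text{ for all }i\}$ gives a target for which the shares are no larger.

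Without differentiability, individual directions may give no progress at all. On $\mathbb R^3$ let

$$f_1(a,b,c)=\max\{a,\ a-b+c\},\qquad f_2(a,b,c)=\max\{b,\ b-a+c\}.$$

The individual proximal directions at the origin are positive multiples of $(-1,0,0)$ and $(0,-1,0)$. On their span we have $f_1+f_2\ge0$, although both objectives decrease along $(-1,-1,-1)$. Hence the common descent property stated in [15, Theorem 3.4] can fail at a kink, whatever the scalings. This is why we study smooth objectives.

## 3 Methods

We first show that subproblems with $m-1$ objectives permit complete steering. After that we analyze the scaling of gradients.

### 3.1 Steering with subproblems that omit one objective

Assume that the gradients are Lipschitz continuous and let $y$ be a target. We normalize the objectives by setting

$$g_i(z)=\frac{f_i(z)-f_i(y)}{f_i(x_1)-f_i(y)}.$$

Then $g_i(x_1)=1$ and $g_i(y)=0$. Let $L>0$ be a common Lipschitz constant of the gradients $\nabla g_i$. As in reference point methods [14], we aim along a line in the objective space. We shall keep all the values $g_i(x_l)$ equal, so that no objective passes its target value.

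Consider a point $x$ with $g_i(x)=v>0$ for all $i$, and put

$$r=\|x-y\|,\qquad\sigma=\frac vr,\qquad\delta=\frac{\sigma^2}{8L},\qquad c^*=v-\delta. \tag{5}$$

By Theorem 2.1, some convex combination $\bar g$ of the $g_i$ has zero gradient at $y$. Thus $v=\bar g(x)\le Lr^2/2$, which gives $\delta\le v/16$ and $c^*>0$.

For a nonempty index set $I$ and $c\ge0$, let $P_I(c)$ be the projection of $x$ onto

$$C_I(c)=\{z\mid g_i(z)\le c,\ i\in I\}.$$

This set contains $y$. The distance from $x$ to $C_I(c)$ is a convex function of $c$ and hence continuous for $c>0$. Since the sets are nested, the second inequality in (3) shows that $P_I(c)$ is continuous for $c>0$. Continuity at $c=0$ was shown in the proof of Lemma 2.4.

**Lemma 3.1.** *There is a point $q$ such that $g_i(q)\le c^*$ for all $i$ and $q-x$ is a nonnegative combination of the vectors $P_{\{i\}}(c^*)-x$.*

*Proof.* Write $P_i=P_{\{i\}}(c^*)$ and $\xi_i=\nabla g_i(P_i)$. Since $g_i(y)<c^*<g_i(x)$, the vector $x-P_i$ is a positive multiple of $\xi_i$. By convexity, $x+(\delta/v)(y-x)\in C_{\{i\}}(c^*)$. Therefore

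$$\|P_i-x\|\le\frac\delta\sigma\quad\text{and}\quad\|\xi_i-\nabla g_i(x)\|\le\frac\sigma8.$$

Convexity also gives $\nabla g_i(x)^T(x-y)/r\ge\sigma$, and so $\xi_i^T(x-y)/r\ge7\sigma/8$. Hence the minimum norm element $p$ of $\operatorname{conv}\{\xi_1,\dots,\xi_m\}$ has norm at least $7\sigma/8$. By (3), the unit vector $e=p/\|p\|$ satisfies

$$\nabla g_i(x)^Te\ge\|p\|-\frac\sigma8\ge\frac{3\sigma}4.$$

The point $q=x-\frac{\sigma}{2L}e$ has the required form, and

$$g_i(q)\le v-\frac{3\sigma^2}{8L}+\frac{\sigma^2}{8L}\le c^*.\qquad\square$$

The point $q$ may improve some objectives too much, and a descent method cannot undo this. The next lemma restores the balance without losing the guaranteed progress. Let $\mathcal I$ be the family of index sets with either one or $m-1$ elements.

**Lemma 3.2.** *There are a level $c\in[0,c^*]$ and scalings $s_I>0$, $I\in\mathcal I$, such that the minimum norm element $d$ of*

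$$\operatorname{conv}\{s_I(P_I(c)-x)\mid I\in\mathcal I\} \tag{6}$$

*satisfies $0\le g_1(x+d)=\dots=g_m(x+d)\le c$.*

*Proof.* Let $Q_j(c)$ be the projection $P_I(c)$ for $I=\{1,\dots,m\}\setminus\{j\}$. For $\lambda\in\Lambda$ put

$$\alpha=m\min_j\lambda_j,\qquad\beta_j=\lambda_j-\frac\alpha m,\qquad c(\lambda)=\min\{2\alpha,1\}\,c^*.$$

The numbers $\beta_j$ are nonnegative and their sum is $1-\alpha$. With $q$ from Lemma 3.1, define

$$X(\lambda)=\begin{cases}\dfrac1{1-\alpha}\displaystyle\sum_j\beta_jQ_j(c(\lambda)),&\alpha\le\frac12,\\[3mm](2\alpha-1)q+2\displaystyle\sum_j\beta_jQ_j(c^*),&\alpha\ge\frac12.\end{cases}$$

Both expressions are convex combinations, and they agree when $\alpha=1/2$. Thus $X$ is continuous. If $\beta_i=0$, every point with positive weight in the combination lies in $C_{\{i\}}(c(\lambda))$. Therefore

$$g_i(X(\lambda))\le c(\lambda)\quad\text{whenever }\lambda_i=\min_j\lambda_j. \tag{7}$$

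We apply Theorem 2.2 to the closed sets

$$A_j=\{\lambda\in\Lambda\mid g_j(X(\lambda))=\max_ig_i(X(\lambda))\}.$$

Its hypothesis is clear when all coordinates of $\lambda$ are positive. Otherwise $c(\lambda)=0$, and (7) gives $g_i(X(\lambda))\le0$ whenever $\lambda_i=0$. If the maximum is positive, it is then attained at an index $j$ with $\lambda_j>0$. If it is not positive, Pareto optimality of $y$ forces all the values to be zero, and $\lambda$ belongs to every $A_j$.

Consequently, there is $\lambda$ for which all the values $g_i(X(\lambda))$ coincide. Put $c=c(\lambda)$ and $d=X(\lambda)-x$. The common value is at most $c$ by (7), and it is nonnegative because $y$ is Pareto optimal.

It remains to find the scalings. The vectors $d_I=P_I(c)-x$, $I\in\mathcal I$, are nonzero because $c<v$. By construction, $d$ is a nonnegative combination of them; note that $q$ is used only when $c=c^*$. Since $x+d\in C_I(c)$, inequality (3) gives $d^Td_I\ge\|d_I\|^2>0$. Set

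$$s_I=\frac{\|d\|^2}{d^Td_I}$$

and write $d=\sum_I\omega_Is_Id_I$ with $\omega_I\ge0$. Taking the inner product with $d$ shows that $\sum_I\omega_I=1$, so $d$ belongs to the set (6). This set lies in the hyperplane $\{z\mid d^Tz=\|d\|^2\}$, whose minimum norm element is $d$. □

The lemma defines the following method.

**Algorithm 1.** Balanced steering

Step 1: (*Initialization*) Normalize the objectives with respect to $x_1$ and $y$. Set $l=1$.

Step 2: (*Stopping criterion*) Let $v_l$ be the common value of the $g_i(x_l)$. If $v_l=0$, then stop.

Step 3: (*Direction finding*) Choose a level and scalings as in Lemma 3.2 for $x=x_l$. Let $d_l$ be the minimum norm element of (6).

Step 4: (*Update*) Set $x_{l+1}=x_l+d_l$, increase $l$ by one and go to Step 2.

**Theorem 3.3.** *Let the objectives be convex with Lipschitz continuous gradients, let $S$ have finite diameter $D$, and let $y$ be a target. Algorithm 1 generates a descent sequence of order $m-1$ in which every step strictly decreases every objective, and*

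$$\gamma(x_{l+1})\ge1-\frac{8LD^2}{l}.$$

*If all the $g_i$ are $\mu$-strongly convex, then also*

$$\frac\mu2\|x_{l+1}-y\|^2\le1-\gamma(x_{l+1})\le\Big(1-\frac\mu{16L}\Big)^l.$$

*Proof.* By Lemma 2.4 we have $d_l\in D_{m-1}(x_l)$. Moreover $\gamma(x_l)=1-v_l$, and Lemma 3.2 together with (5) gives

$$0\le v_{l+1}\le v_l-\frac{v_l^2}{8L\|x_l-y\|^2}.$$

If $v_{l+1}>0$, it follows that $1/v_{l+1}\ge1/v_l+1/(8LD^2)$. This proves the first bound. Under strong convexity, $v_l=\bar g(x_l)\ge\frac\mu2\|x_l-y\|^2$, and hence $v_{l+1}\le(1-\mu/(16L))v_l$. □

For $m=2$ the family $\mathcal I$ consists of the two singletons. Algorithm 1 then has the form suggested in [15]: one direction is computed for each objective, the two directions are scaled, and their minimum norm convex combination is taken. The steps, however, need not be monotone.

Theorem 3.3 is an existence result for a decision maker who knows the target. It does not bound the work needed to find the level and the scalings.

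### 3.2 Scaled multiple-gradient descent

We now fix scalings $s_i>0$ and write $g_i=s_if_i$. Progress is measured by the *scaled improvement*

$$B(x)=\min_i\{g_i(x_1)-g_i(x)\}.$$

**Algorithm 2.** Scaled multiple-gradient descent

Step 1: (*Initialization*) Select $\theta\in(0,1]$ and set $l=1$.

Step 2: (*Direction finding*) Let $p_l$ be the minimum norm element of $\operatorname{conv}\{\nabla g_i(x_l)\mid i=1,\dots,m\}$. If $p_l=0$, then stop. Otherwise set $e_l=-p_l/\|p_l\|$.

Step 3: (*Line search*) Let $\tau_l$ be the largest number such that all the functions $t\mapsto g_i(x_l+te_l)$ decrease on $[0,\tau_l]$.

Step 4: (*Update*) Set $x_{l+1}=x_l+\theta\tau_le_l$, increase $l$ by one and go to Step 2.

For $\theta=1$ this is the algorithm of [3] applied to the scaled objectives. It is also MSGDB with zero tolerance and large fixed weights. Indeed, if $u_i$ is at least the Lipschitz constant of $\nabla f_i$, the first trial direction $-\nabla f_i(x_l)/u_i$ passes the descent test (6) of [15]. The weights then act as scalings $s_i=1/u_i$.

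Put

$$q_\theta=\max\Big\{\frac1{1+\sqrt\kappa},\ 1-\frac{\kappa\theta}2\Big\}.$$

**Lemma 3.4.** *If the objectives belong to $\mathcal F_\kappa$, every step of Algorithm 2 satisfies*

$$g_i(x_l)-g_i(x_{l+1})\ge q_\theta\|p_l\|\,\|x_{l+1}-x_l\|\quad\text{for all }i.$$

*Proof.* Let $\varphi(t)=g_i(x_l+te_l)$, $\tau=\tau_l$ and $\sigma=-\varphi'(0)$. By (3), $\sigma\ge\|p_l\|$. Let $\mu$ be the constant of $g_i$ in (2). Since $\varphi'(\tau)\le0$, we have

$$-\varphi'(t)\ge\max\{\sigma-\kappa\mu t,\ \mu(\tau-t)\}\quad\text{for }0\le t\le\tau.$$

Put $t_0=\tau/(1+\sqrt\kappa)$. Integrating the first bound over $[0,t_0]$ and the second over $[t_0,\tau]$ gives

$$\varphi(0)-\varphi(\tau)\ge\sigma t_0-\frac{\kappa\mu}2t_0^2+\frac\mu2(\tau-t_0)^2=\sigma t_0.$$

By convexity, $\varphi(0)-\varphi(\theta\tau)\ge\sigma\theta\tau/(1+\sqrt\kappa)$.

On the other hand, the second bound at $t=0$ gives $\mu\tau\le\sigma$. Integrating the first bound over $[0,\theta\tau]$ therefore yields $\varphi(0)-\varphi(\theta\tau)\ge\sigma\theta\tau(1-\kappa\theta/2)$. □

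**Theorem 3.5.** *Let the objectives belong to $\mathcal F_\kappa$, and suppose that $B^*=\max_zB(z)>0$. After finitely many iterations, Algorithm 2 reaches a point with*

$$B(x_l)\ge\frac{q_\theta}{1+\sqrt\kappa}\,B^*.$$

*In particular, $\rho_k(m,n,\kappa)\ge\rho_k^{\rm mon}(m,n,\kappa)\ge1/(1+\sqrt\kappa)$ for all $k$.*

*Proof.* Let $z$ maximize $B$, and put $R=\|x_1-z\|$. Let $U$ be the closed ball with center $x_1$ and radius $R/(1+\sqrt\kappa)$. Every $x\in U$ satisfies $\|x-z\|\ge\sqrt\kappa\,\|x-x_1\|$. We expand $g_i$ around $x$, using the upper bound of (2) at $x_1$ and the lower bound at $z$. This gives

$$\nabla g_i(x)^T(x_1-z)\ge g_i(x_1)-g_i(z)+\frac{\mu_i}2\big(\|x-z\|^2-\kappa\|x-x_1\|^2\big)\ge B^*.$$

Hence $\|p_l\|\ge B^*/R$ whenever $x_l\in U$, and the algorithm cannot stop in $U$.

If $L$ is a common Lipschitz constant of the gradients $\nabla g_i$, then $\tau_l\ge\|p_l\|/L$. By Lemma 3.4, every step from $U$ thus decreases the objectives by a fixed positive amount. They are bounded below, so some iterate lies outside $U$. The steps leading to the first such iterate start in $U$ and have total length at least $R/(1+\sqrt\kappa)$. Summing Lemma 3.4 over these steps proves the first claim.

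For a target $y$, choose $s_i=1/(f_i(x_1)-f_i(y))$. Then $B=\gamma$ on $S$ and $B^*=1$. By Lemma 2.4, the iterates form a descent sequence of order one with monotone steps. Letting $\theta\downarrow0$ proves the second claim. □

## 4 Worst-case examples

We first show that Theorem 3.3 fails when one more objective is omitted from the subproblems. We then turn to the line search.

### 4.1 Subproblems that omit two objectives

Let $k\ge1$ and $\kappa>144$, and set

$$R=\sqrt{\kappa-1},\qquad\varepsilon=R^{-2},\qquad M=R\sqrt k.$$

We work in the $(k+1)$-dimensional Euclidean space of points $x=(a,b,z)$, where $a,b\in\mathbb R$, $z\in\mathbb R^k$ and $\sum_jz_j=0$. Gradients are taken within this space. Put

$$h(b,z)=\frac12\sum_{j=1}^k\Big(\frac bM-z_j\Big)_+^2$$

and define $k+2$ objectives by

$$\begin{aligned}f_j(x)&=-a-b-Mkz_j+\frac\varepsilon2\|x\|^2,\qquad j=1,\dots,k,\\f_{k+1}(x)&=\frac12a^2+h(b,z)+\frac\varepsilon2\|x\|^2,\\f_{k+2}(x)&=\frac12(a-2)^2+h(b,z)+\frac\varepsilon2\|x\|^2.\end{aligned} \tag{8}$$

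The linear map $(b,z)\mapsto(b/M-z_j)_j$ has norm at most one, because

$$\sum_j\Big(\frac bM-z_j\Big)^2=\varepsilon b^2+\|z\|^2. \tag{9}$$

Thus all the objectives are $\varepsilon$-strongly convex with $(1+\varepsilon)$-Lipschitz continuous gradients, and they belong to $\mathcal F_\kappa$. The starting point is $x_1=(-1,3,0)$.

The idea is as follows. A large improvement in all of the first $k$ objectives requires a large value of $b$. We show that $b$ cannot grow faster than $a$ until $a$ becomes positive. From then on, the last two objectives together keep $b$ small.

Write $Q(x)=h(b,z)+\frac\varepsilon2(b^2+\|z\|^2)$.

**Lemma 4.1.** *Every $x\in S$ satisfies*

$$|a|\le1.1,\qquad b\ge0,\qquad-\frac b{Mk}\le z_j\le\frac bM,\qquad\varepsilon b^2\le Q(x)\le\frac54\varepsilon b^2.$$

*Proof.* Since $f_{k+1}(x_1)=\frac12(1+19\varepsilon)$ and $\varepsilon<1/143$, we have $|a|\le1.1$. For $j\le k$, the inequality $f_j(x)\le f_j(x_1)=-2+5\varepsilon$ then gives

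$$Mkz_j\ge2-5\varepsilon-a-b\ge-b.$$

The numbers $z_j+b/(Mk)$ are therefore nonnegative, and their sum is $b/M$. It follows that $b\ge0$ and $z_j\le b/M$. The sum of their squares equals $\|z\|^2+b^2/(M^2k)$ and is at most $b^2/M^2$. Hence

$$\|z\|^2\le\frac1k\Big(1-\frac1k\Big)\varepsilon b^2\le\frac14\varepsilon b^2.$$

No term of $h$ is truncated at $x$, so (9) gives $Q(x)=\varepsilon b^2+\frac{1+\varepsilon}2\|z\|^2$. The last claim follows. □

**Lemma 4.2.** *If $x\in S$ and $a\le0$, then every $d=(d_a,d_b,d_z)\in D_k(x)$ satisfies $d_b\le d_a$.*

*Proof.* It suffices to consider a proximal direction of order $k$. Let $\tilde f_i=f_i-\frac\varepsilon2\|\cdot\|^2$. After dividing the multipliers in (4) by $1+\varepsilon\sum_it_i$, we may write

$$d=-\sum_it_i\big(\nabla\tilde f_i(x+d)+\varepsilon x\big),$$

where still at most $k$ multipliers are positive. Put

$$\tau=\sum_{j\le k}t_j,\qquad t=t_{k+1}+t_{k+2},\qquad T=\tau+t,\qquad w_j=\Big(\frac{b+d_b}M-z_j-d_{z,j}\Big)_+.$$

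The first two components of the equation are

$$d_a=\tau-t(a+d_a)+2t_{k+2}-T\varepsilon a,\qquad d_b=\tau-\frac tM\sum_{i=1}^kw_i-T\varepsilon b. \tag{10}$$

Since $a\le0$, we obtain

$$(1+t)d_a\ge\tau. \tag{11}$$

If $d_b\le0$, the claim follows from (11). If $t=0$, then $d_b\le\tau\le d_a$, because $b\ge0$.

Assume now that $d_b>0$ and $t>0$. One of the last two objectives takes part in the subproblem, so $t_j=0$ for some $j\le k$. For $i\le k$ with $i\ne j$, the $z_j$-component of $\nabla\tilde f_i$ equals $M$. The $z_j$-component of $\nabla h$ at $x+d$ equals $\bar w-w_j$, where $\bar w$ is the mean of $w_1,\dots,w_k$. Thus

$$d_{z,j}=-\tau M+t(w_j-\bar w)-T\varepsilon z_j.$$

Combining this with (10) and Lemma 4.1 gives

$$Md_b+d_{z,j}=-t\Big(\sum_{i\ne j}w_i+\bar w\Big)-T\varepsilon(Mb+z_j)\le0.$$

Since $b/M-z_j\ge0$ and $d_b>0$, we conclude that $w_j\ge-d_{z,j}\ge Md_b$. Substitution into (10) yields $d_b\le\tau-td_b$. Together with (11), this proves $d_b\le d_a$. □

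**Theorem 4.3.** *For the problem (8) with the starting point $(-1,3,0)$, there is a target such that every point of every descent sequence of order $k$ has share at most $10/\sqrt\kappa$.*

*Proof.* All iterates lie in $S$. By Lemma 4.2, the difference $b-a$ does not increase in a step that starts with $a\le0$. Hence

$$b\le a+4\le5.1$$

up to and including the first iterate with $a>0$, or throughout the sequence if there is no such iterate.

Suppose that $\bar x=(\bar a,\bar b,\bar z)$ is the first iterate with $\bar a>0$, and put $\omega=(1+\varepsilon)\bar a/2\in(0,1)$. Then

$$(1-\omega)f_{k+1}(x)+\omega f_{k+2}(x)=\frac{1+\varepsilon}2(a-\bar a)^2+Q(x)+\text{constant}.$$

The left-hand side does not increase along the sequence. Every later iterate therefore satisfies $Q(x)\le Q(\bar x)$, and Lemma 4.1 gives $b\le\sqrt{5/4}\,\bar b<5.8$.

Thus $a+b<6.9$ at every iterate. Since $\sum_jz_j=0$, it follows that

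$$\frac1k\sum_{j=1}^k\big(f_j(x_1)-f_j(x)\big)\le a+b-2+5\varepsilon<5. \tag{12}$$

Now take $y=(0,\,0.7R,\,0)$. We have $f_{k+1}(y)=0.49<f_{k+1}(x_1)$ and $f_{k+2}(y)=2.49<f_{k+2}(x_1)$. Since $R>11.9$ and $\sqrt\kappa<R+0.05$, we also have

$$f_j(x_1)-f_j(y)\ge0.7R-2.245\ge\frac{\sqrt\kappa}2\quad\text{for }j\le k.$$

By (12), the share relative to $y$ is at most $10/\sqrt\kappa$. As noted after Definition 2.5, we may replace $y$ by a target. □

We can now state the main result.

**Theorem 4.4.** *Let $m\ge2$, $n\ge1$, $1\le k\le m$ and $\kappa\ge1$. If $k\ge\min\{m-1,n\}$, then $\rho_k(m,n,\kappa)=1$, and every target is the last point or the limit of a descent sequence of order $k$. Otherwise*

$$\frac1{1+\sqrt\kappa}\le\rho_k(m,n,\kappa)\le\frac{12}{\sqrt\kappa}.$$

*Proof.* For $k\ge m-1$ the claim follows from Theorem 3.3. Suppose that $k\ge n$. By strict convexity and Pareto optimality, the set $\{z\mid f_i(z)\le f_i(y)\text{ for all }i\}$ equals $\{y\}$. Lemma 2.4 gives $y-x_1\in D_m(x_1)=D_k(x_1)$, so the target is reached in one step.

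In the remaining case, $m\ge k+2$ and $n\ge k+1$. The lower bound is Theorem 3.5, and the upper bound is trivial for $\kappa\le144$. For $\kappa>144$ we use Theorem 4.3. Additional objectives are taken to be copies of $f_1$, which changes neither the cones nor the shares. Additional variables enter only through $\frac\varepsilon2\|x\|^2$ and start at zero. By (4), they remain zero. □

### 4.2 The effect of the line search

The positive part of Theorem 4.4 allows steps that pass the minimum of an objective along the search line. The next theorem shows that such steps are necessary.

**Theorem 4.5.** *For all $m\ge2$, $n\ge1$, $1\le k\le m$ and $\kappa\ge1$,*

$$\rho_k^{\rm mon}(m,n,\kappa)=\frac1{1+\sqrt\kappa}.$$

*Proof.* The lower bound is Theorem 3.5. As in the preceding proof, it suffices to give examples with $n=1$ and $m=2$. Let $0<y<\sqrt\kappa<A$ and

$$f_1(x)=\frac12(x-A)^2,\qquad f_2(x)=\frac12\big(x_+^2+\kappa x_-^2\big),\qquad x_1=-1.$$

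The point $y$ is a target. A monotone step cannot pass the minimizer of $f_2$, so all iterates lie in $[-1,0]$. Their shares are at most

$$\frac{f_1(-1)-f_1(0)}{f_1(-1)-f_1(y)}=\frac{2A+1}{(1+y)(2A+1-y)}.$$

Let $A\to\infty$ and $y\uparrow\sqrt\kappa$. □

Thus fixed scalings of gradients with short steps approach the best worst-case share possible with monotone steps. The rule of [3, 15] instead takes the longest monotone step. With gradient directions, this squares the loss.

**Theorem 4.6.** *Consider Algorithm 2 with $\theta=1$ and objectives in $\mathcal F_\kappa$.*

1. *For $m\ge3$ and $n\ge2$, the infimum of $\sup_lB(x_l)/B^*$ over all problems, starting points and fixed scalings with $B^*>0$ equals $1/(1+\sqrt\kappa)^2$.*
2. *For $\kappa\ge2$, there are two objectives in the plane, a starting point and a target such that all iterates have share at most $5/(\kappa-1)$, even if the scalings are chosen anew at every iteration.*

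*Proof.* We denote points of the plane by $(a,b)$ and start at the origin.

In the first statement, the lower bound follows from Theorem 3.5, since $q_1\ge1/(1+\sqrt\kappa)$. For the upper bound it suffices to treat $m=3$ and $n=2$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(a)=\min\Big\{\sqrt\kappa\,a-1,\ \frac{a-1}{\sqrt\kappa}\Big\}.$$

The two branches meet at $a=1/(1+\sqrt\kappa)$, and integration gives $\varphi(1)=-1/(1+\sqrt\kappa)$. For $0<\eta<1\le A$, take unit scalings and

$$\begin{aligned}f_1(a,b)&=-a+\frac\eta2(a^2+b^2),\\f_2(a,b)&=\frac A2\big((a-1)_+^2+\kappa(a-1)_-^2+b^2\big),\\f_3(a,b)&=\varphi(a)-Ab+\frac{b^2}{2\sqrt\kappa}.\end{aligned}$$

These functions satisfy (2) with $\mu=\eta$, $A$ and $1/\sqrt\kappa$, respectively. Their gradients at the origin are $(-1,0)$, $(-A\kappa,0)$ and $(-1,-A)$. The minimum norm element is $(-1,0)$, and the line search ends at $x_2=(1,0)$. This point minimizes $f_2$, so the algorithm stops. The third objective shows that $B(x_2)\le1/(1+\sqrt\kappa)$.

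Fix $Y$ with $1<Y<1+\sqrt\kappa$, and take $\eta$ so small that $(Y-1)^2+\eta^2<\kappa$. At the point $(Y,\eta)$, the improvements of $f_2$ and $f_3$ tend to infinity with $A$. For large $A$ we thus have

$$B^*\ge Y-\frac\eta2(Y^2+\eta^2).$$

The right-hand side can be made arbitrarily close to $1+\sqrt\kappa$. This proves the first statement.

For the second statement, put $r=\sqrt{2/\kappa}\le1$ and $K=(\kappa-1)/2$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{Kt_+,\,2-r\}$, and let

$$\begin{aligned}f_1(a,b)&=\frac12\big((a-2)^2+b^2\big)+\psi(a-b),\\f_2(a,b)&=\frac12\big((a-r)_+^2+\kappa(a-r)_-^2+b^2\big).\end{aligned}$$

Both functions satisfy (2) with $\mu=1$. Their gradients at the origin are negative multiples of $(1,0)$, so every choice of scalings gives the same first direction. For $0\le a<r$,

$$-\frac{\partial f_1}{\partial a}(a,0)=(r-a)+(2-r-Ka)_+>0.$$

Hence the line search ends at the minimizer $(r,0)$ of $f_2$, where the algorithm stops for all scalings. Integration shows that $f_1$ has improved by at most

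$$\frac{r^2}2+\frac2K=\frac1\kappa+\frac4{\kappa-1}\le\frac5{\kappa-1}.$$

At $y=(1,1)$ the improvement of $f_1$ equals one, and $f_2(y)=\frac12((1-r)^2+1)<1=f_2(0,0)$. Replacing $y$ by a target completes the proof. □

## 5 Conclusions

We have determined how far the steering suggested in [15] can go for smooth, strongly convex objectives with exactly solved proximal subproblems. With two objectives it can be made complete. For this, the decision maker chooses the proximal weights as well as the scalings, and steps may pass the minimum of an objective along the search line. With three objectives in the plane, no such choices guarantee more than a share of order $1/\sqrt\kappa$.

In general, a guarantee independent of $\kappa$ is possible exactly when subproblems with $\min\{m-1,n\}$ objectives are allowed. Since $\kappa$ can be arbitrarily large, smaller subproblems guarantee no positive share on the class of all convex problems, to which MSGDB is addressed.

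Some questions remain open. The constant $12$ in Theorem 4.4 is not optimized. The theorem also does not cover directions obtained from inexact cutting plane models after null steps, since these need not belong to $D_k(x)$. Finally, it would be useful to have an efficient rule for the level and the scalings in Algorithm 1, possibly with the projections replaced by the approximate ones of level bundle methods [7].

## References

[1] P. Champsaur. Neutrality of Planning Procedures in an Economy with Public Goods. *Review of Economic Studies*, 43(2):293–299, 1976.

[2] B. Cornet. Neutrality of Planning Procedures. *Journal of Mathematical Economics*, 11(2):141–160, 1983.

[3] J.-A. Désidéri. Multiple-Gradient Descent Algorithm (MGDA) for Multiobjective Optimization. *Comptes Rendus Mathématique*, 350(5–6):313–318, 2012.

[4] J. Fliege and B. F. Svaiter. Steepest Descent Methods for Multicriteria Optimization. *Mathematical Methods of Operations Research*, 51(3):479–494, 2000.

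[5] K. Joki and O. Montonen. Multibundle Method for Constrained Nonsmooth Multiobjective DC Optimization. In T. Tuovinen, P. Neittaanmäki, and D. Knoerzer, editors, *Challenges in Design Methods, Numerical Tools and Technologies for Sustainable Aviation, Transport and Industry*, pages 39–73. Springer, 2026.

[6] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137, 1929.

[7] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New Variants of Bundle Methods. *Mathematical Programming*, 69:111–147, 1995.

[8] D. Mahapatra and V. Rajan. Multi-Task Learning with User Preferences: Gradient Descent with Controlled Ascent in Pareto Optimization. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[9] K. Miettinen. *Nonlinear Multiobjective Optimization*. Kluwer Academic Publishers, Boston, 1999.

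[10] K. Miettinen and M. M. Mäkelä. Interactive Bundle-based Method for Nondifferentiable Multiobjective Optimization: NIMBUS. *Optimization*, 34:231–246, 1995.

[11] O. Montonen, N. Karmitsa, and M. M. Mäkelä. Multiple Subgradient Descent Bundle Method for Convex Nonsmooth Multiobjective Optimization. *Optimization*, 67(1):139–158, 2018.

[12] S. Schecter. Accessibility of Optima in Pure Exchange Economies. *Journal of Mathematical Economics*, 4(3):197–216, 1977.

[13] D. Varam and M. I. Alhajri. Not All Objectives Are Born Equal: Priority-Constrained Descent for Hierarchical Multi-Objective Optimization. arXiv:2606.29521, 2026.

[14] A. P. Wierzbicki. The Use of Reference Objectives in Multiobjective Optimization. In G. Fandel and T. Gal, editors, *Multiple Criteria Decision Making Theory and Application*, pages 468–486. Springer, Berlin, 1980.

[15] O. Wilppu, N. Karmitsa, and M. M. Mäkelä. New Multiple Subgradient Descent Bundle Method for Nonsmooth Multiobjective Optimization. TUCS Technical Report 1126, Turku Centre for Computer Science, Turku, 2014.
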